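\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{\LARGE \bf The Optimal Order of Relative Triggering Thresholds in Second-Order Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the event-triggered optimization algorithm of Yi, Yao, Yang, George, and Johansson, an agent broadcasts when its squared sampling error exceeds a multiple of its local disagreement plus an internal variable. We determine how large this multiple, called the threshold, can be. Fix the gains and a sufficiently large bound on the degrees. For $\mu$-strongly convex private costs with $M$-Lipschitz gradients, where $\mu\ge0$ and $\mu+1/M$ is small, the largest interval of thresholds that guarantees convergence has length of order $\mu+1/M$. The main ingredient is a family of unweighted bounded-degree networks with scalar quadratic costs on which arbitrarily small positive thresholds cause exponential divergence. Hence, unlike in average consensus, no nontrivial interval of safe thresholds can be computed from the local graph structure alone. Conversely, an agent can compute a safe threshold of order $1/M$ from its own Lipschitz constant and the degrees in its neighborhood.
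\end{abstract}

\section{INTRODUCTION}

In distributed optimization, the agents of a network minimize a sum of private convex costs by exchanging information with their neighbors. Proportional-integral feedback on the disagreement solves this problem in continuous time, both for single integrators \cite{wang2011,kia2015} and for double integrators \cite{yi2018}. On undirected graphs, the gains can be selected without knowing the graph or the costs.

Event-triggered communication replaces the continuous exchange by isolated broadcasts \cite{dimarogonas2012,nowzari2019}. A standard design lets agent $i$ stay silent while its squared sampling error is below $c_i$ times its local disagreement. An internal variable can be added to rule out Zeno behavior \cite{girard2015,yi2017}. For average consensus, every $c_i<1/(2d_i)$ is safe, where $d_i$ is the degree of the agent \cite{nowzari2016,yi2017}.

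Less is known about such thresholds in optimization. The distributed law of \cite{kia2015} uses absolute thresholds and reaches a neighborhood of the minimizer. In \cite{li2020}, relative thresholds are computed locally for a first-order algorithm, but every cost must be $\mu_i$-strongly convex and the coupling gain must be $O(\mu_i^2/d_i)$. The closest work is \cite{yi2018}, where the gains are independent of the costs and the private costs need not be strongly convex. Its thresholds are $O(\rho_2(L)/M^2)$, where $\rho_2(L)$ is the algebraic connectivity and $M$ is the largest Lipschitz constant of the gradients. They also depend on the convexity parameter of the global objective. The authors of \cite{yi2018} point out this use of three global quantities, and their remedy amounts to taking $c_i=0$. The negative results that we know concern inter-event times \cite{borgers2014} or performance under noise \cite{meister2023}. They do not say which of these quantities are needed for convergence.

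In this paper, we answer this question. We first construct unweighted bounded-degree networks with scalar quadratic costs on which the algorithm of \cite{yi2018} diverges exponentially. The construction works for every sufficiently small threshold $c>0$, with $O(1/c)$ agents and $M=O(1/c)$. The broadcast times are those generated by the triggering law itself, and divergence occurs on an open set of initial states. We then prove two matching sufficient conditions, neither of which involves $\rho_2(L)$ or the number of agents. For fixed gains, a sufficiently large degree bound, and small $\mu+1/M$, the critical threshold is therefore of order $\mu+1/M$, where $\mu\ge0$ is a strong convexity constant common to all private costs. Thus two of the three global quantities in \cite{yi2018} can be dropped. The Lipschitz constant can be made local, but it cannot be dropped.

Section \ref{sec:prel} formulates the problem. Section \ref{sec:div} presents the divergent networks, and Section \ref{sec:conv} the matching conditions. Section \ref{sec:ex} evaluates the thresholds in an example, and Section \ref{sec:concl} concludes. The theorems are proved in the Appendix.

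\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, ${\bf 1}$ is the all-ones vector, and $\ii$ is the imaginary unit. Symbols without an agent index denote stacked vectors. We write $L$ also for $L\otimes I_p$, and $L^+$ for its pseudoinverse.

\section{PRELIMINARIES}\label{sec:prel}

\subsection{Algebraic Graph Theory}
Throughout, $\mathcal G$ is a connected undirected graph on $n$ vertices with weights $a_{ij}=a_{ji}\ge0$, degrees $d_i=\sum_ja_{ij}$, and Laplacian $L$. It is unweighted if $a_{ij}\in\{0,1\}$. The second smallest eigenvalue of $L$ is $\rho_2(L)$.

By Friedman's theorem \cite{friedman2008,bordenave2020}, the second adjacency eigenvalue of a uniformly random $3$-regular graph is at most $2\sqrt2+o(1)$ with high probability. For every sufficiently large even $N$, we can thus fix a $3$-regular graph $H_N$ on $N$ vertices with $\rho_2\ge1/10$.

\subsection{Problem Formulation}
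Agent $i$ is a double integrator with position $x_i\in\mathbb R^p$, velocity $y_i$, and private cost $f_i$.

\begin{assumption}\label{ass:conv}
Each $f_i$ is convex with $M_i$-Lipschitz gradient, $M_i>0$, and $\sum_if_i$ has a minimizer $x^*$.
\end{assumption}

\begin{assumption}\label{ass:rsc}
(Restricted strong convexity) There is $m_f>0$ such that $\sum_i\nabla f_i(z)^\top(z-x^*)\ge m_f\|z-x^*\|^2$ for all $z\in\mathbb R^p$.
\end{assumption}

Let $\hat x_i$ be the position last broadcast by agent $i$, with $\hat x_i(0)=x_i(0)$, and let $f(x)=\sum_if_i(x_i)$. The algorithm of \cite{yi2018} is
\begin{equation}\label{eq:alg}
\begin{aligned}
\dot x&=y,\\
\dot y&=-\gamma y-\alpha\beta L\hat x-\theta v-\alpha\nabla f(x),\\
\dot v&=\beta L\hat x,\qquad \textstyle\sum_iv_i(0)=0,
\end{aligned}
\end{equation}
with positive gains satisfying $\theta<\alpha\gamma$. Put
\[
e_i=\hat x_i-x_i,\qquad \hat q_i=\frac12\sum_ja_{ij}\|\hat x_j-\hat x_i\|^2,
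\]
and $Q=\sum_i\hat q_i=\hat x^\top L\hat x$. Agent $i$ broadcasts as soon as
\begin{equation}\label{eq:law}
\kappa(\|e_i\|^2-c_i\hat q_i)\ge\chi_i,
\end{equation}
where
\begin{equation}\label{eq:chi}
\dot\chi_i=-\phi\chi_i-\delta(\|e_i\|^2-c_i\hat q_i),\quad\chi_i(0)>0.
\end{equation}
Here $\phi>0$, $\delta\in[0,1]$, and $\kappa>(1-\delta)/\phi$ are taken common to all agents. We call $\alpha,\beta,\gamma,\theta,\phi,\delta,\kappa$ the \emph{design parameters}. They are arbitrary but fixed. We call $c_i\ge0$ the \emph{threshold} of agent $i$.

A broadcast may make \eqref{eq:law} true for a neighbor. Simultaneous broadcasts are processed one at a time until no agent satisfies \eqref{eq:law}, and signals are right-continuous. All results hold for every processing order. By Lemma \ref{lem:law}, solutions exist for all time and have no Zeno behavior, whatever the thresholds.

The problem is to find the \emph{critical threshold} $c^\star_d(\mu,M)$. This is the supremum of the numbers $\bar c$ such that all $x_i(t)$ converge to a common minimizer for every choice of $c_i\in[0,\bar c]$, every graph with degrees at most $d$, all $\mu$-strongly convex costs satisfying Assumptions \ref{ass:conv} and \ref{ass:rsc} with $M_i\le M$, and all initial states.

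\section{DIVERGENCE UNDER SMALL THRESHOLDS}\label{sec:div}

In this section, we construct the networks that limit the thresholds.

For an integer $w\ge2$, the unweighted graph $\mathcal G_{N,w}$ is defined as follows. Take six vertices $k=1,\dots,6$, called \emph{hubs}, with indices modulo $6$. Take six copies of $H_N$, and let $o_k$ be the $k$-th copy of one fixed vertex. Join $o_k$
\begin{itemize}
\item to hub $k-1$ by one edge, and
\item to hub $k$ by $w$ internally disjoint paths of length $w$.
\end{itemize}
The graph has $6(N+w^2-w+1)$ vertices and maximum degree $w+4$. The shift $k\mapsto k+1$ is an automorphism.

\begin{theorem}\label{thm:div}
There are $w\ge2$, $c_0\in(0,1)$, and $K_0\ge2$, depending only on the design parameters, such that for every $c\in(0,c_0]$ and every even $N\ge K_0/c$ there is
\[
M\in\big[1,\,K_0\sqrt{N/c}\,\big]
\]
with the following property. On $\mathcal G_{N,w}$, with $p=1$, let
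\begin{itemize}
\item the hubs have cost $Mx^2/2$ and threshold $c$;
\item the other agents have cost $\mu x^2/2$, for any common $\mu\in[0,1/N]$, and any thresholds in $[0,c_0]$.
\end{itemize}
Then, for every choice of $\chi_i(0)>0$, there is a nonempty open set of initial states in the subspace $\sum_iv_i=0$ from which the solutions of \eqref{eq:alg}--\eqref{eq:chi} satisfy
\[
\limsup_{t\to\infty}\frac1t\ln\|x(t)\|>0.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:div}.
\end{proof}

\begin{remark}
The mechanism is as follows. Each copy of $H_N$ moves almost rigidly, as a slow and weakly damped oscillator. With continuous communication, the hubs add damping. The two links of a hub have the same effective conductance, but the bundle of paths contributes little to its disagreement. Hub $k$ therefore broadcasts only when copy $k+1$ passes through zero. If consecutive copies are $60^\circ$ apart in phase, this happens $30^\circ$ after an extremum of the position of the hub. Holding the value for half a period adds $90^\circ$. The total lag of $120^\circ$ reverses the damping, and the phase pattern is attracting.
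\end{remark}

\begin{corollary}\label{cor:local}
Fix $R\ge0$. Suppose that a rule assigns to each agent a threshold in $(0,c_0]$ that depends only on the isomorphism type of the rooted ball of radius $R$ around it. Then there are an unweighted graph of maximum degree $w+4$ and strongly convex scalar quadratic costs for which \eqref{eq:alg}--\eqref{eq:chi} has exponentially divergent solutions.
\end{corollary}

\begin{proof}
There are finitely many such balls with degrees at most $w+4$, so the assigned thresholds have a minimum $c_{\min}>0$. Take an even $N\ge K_0/c_{\min}$. By symmetry, the hubs of $\mathcal G_{N,w}$ receive one threshold $c\ge c_{\min}$. Apply Theorem \ref{thm:div} with $\mu=1/N$.
\end{proof}

In particular, no such rule can certify an interval $[0,\bar c_i]$ with $\bar c_i>0$, because this interval contains $\min\{\bar c_i,c_0\}$.

\begin{remark}
The initialization $v(0)=0$ does not prevent divergence. Adding $(\theta/\alpha)v_i(0)x$ to $f_i$ and resetting $v_i(0)$ to zero changes neither the global objective nor the trajectory $x(t)$.
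\end{remark}

\begin{remark}\label{rem:first}
Inertia is not the cause. Theorem \ref{thm:div} also holds, for all positive gains, if the first two equations of \eqref{eq:alg} are replaced by
\begin{equation}\label{eq:first}
\gamma\dot x=-\alpha\beta L\hat x-\theta v-\alpha\nabla f(x).
\end{equation}
Up to scaling, this is the algorithm of \cite{kia2015}, here combined with the law \eqref{eq:law}. The changes to the proof are listed at the end of Appendix \ref{app:div}.
\end{remark}

\section{THRESHOLDS OF OPTIMAL ORDER}\label{sec:conv}

We now show that Theorem \ref{thm:div} has the right order. Define
\[
\theta_0=\frac\theta\alpha,\qquad\eta=\frac{\gamma+\theta_0}2,\qquad\Delta=\frac{\gamma-\theta_0}2>0,
\]
and
\begin{align}
\Gamma_i={}&\alpha\eta M_i+8\Delta\eta^2+\frac{\eta^2\theta_0^2}{\Delta}+\alpha\beta\Delta d_i\nonumber\\
&+\frac{2\alpha^2\beta^2}{\Delta}\Big(d_i^2+\sum_ja_{ij}d_j\Big).\label{eq:Gamma}
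\end{align}

\begin{theorem}\label{thm:conv}
Suppose that Assumption \ref{ass:conv} and one of the following conditions hold.
\begin{itemize}
\item[(a)] $c_i<\alpha\beta\Delta/(2\Gamma_i)$ for all $i$.
\item[(b)] All $f_i$ are $\mu$-strongly convex with $\mu\in(0,1]$, all $d_i\le d$, and all $c_i\le a_d\mu$. Here $a_d>0$ is a constant that depends only on $d$ and the gains.
\end{itemize}
Then, under \eqref{eq:alg}--\eqref{eq:chi}, all $x_i(t)$ converge to a common minimizer. If Assumption \ref{ass:rsc} also holds, the convergence is exponential.
\end{theorem}

\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $d\ge w+4$, with $w$ as in Theorem \ref{thm:div}. There are $k_1,k_2,k_3>0$, depending only on $d$ and the design parameters, such that
\[
k_1\Big(\mu+\frac1M\Big)\le c^\star_d(\mu,M)\le k_2\Big(\mu+\frac1M\Big)
\]
whenever $\mu\ge0$, $M>0$, and $\mu+1/M\le k_3$.
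\end{corollary}

\begin{proof}
Take $k_2=2K_0^2$ and $k_3=c_0/k_2$, so that $\mu\le1\le M$. Conditions (a) and (b) bound $c_d^\star$ from below by constant multiples of $1/M$ and of $\mu$, respectively.

For the upper bound, let $c=k_2(\mu+1/M)\le c_0$, and let $N$ be the least even integer with $N\ge K_0/c$. Then $N\le2K_0/c$, so $\mu\le1/N$ and $K_0\sqrt{N/c}\le M$. The example of Theorem \ref{thm:div}, with all thresholds equal to $c$, thus belongs to the class that defines $c_d^\star(\mu,M)$.
\end{proof}

\begin{remark}
To check (a), an agent needs its own Lipschitz constant, its edge weights, and the degrees of its neighbors. It needs no information about other costs. Condition (b) cannot be localized in the same way. The hubs in Theorem \ref{thm:div} are $1$-strongly convex, and the other agents may use threshold zero. Hence, if $f_i$ is $\mu_i$-strongly convex, the condition $c_i\le a\min\{\mu_i,1\}$ is not sufficient for any $a>0$.
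\end{remark}

\section{EXAMPLE}\label{sec:ex}

We compare the two designs by direct calculation. In the notation of \cite[Theorem 2]{yi2018}, with $\overline M=\max_iM_i$, the threshold is $c_i=(\alpha\gamma\varepsilon_0-\theta)\beta\sigma_i/(4\varphi_i)$, and
\[
\varphi_i\ge\frac{\gamma^2\theta\varepsilon_0^2\varepsilon_6}{\varepsilon_5}
\ge\frac{\gamma^2\varepsilon_0^2\overline M^2(\alpha\gamma\varepsilon_0-\theta)\beta}{4\rho_2(L)}.
\]
Since $\sigma_i<1$ and $\gamma\varepsilon_0>\theta/\alpha$, every choice allowed there satisfies $c_i\le\alpha^2\rho_2(L)/(\theta\overline M)^2$.

Take the gains $\alpha=\beta=2$, $\gamma=6$, $\theta=3.5$ used in \cite{yi2018}, and an unweighted path of $n$ agents. Then $\rho_2(L)\le\pi^2/n^2$, so those thresholds are below $3.3/(n\overline M)^2$. On the other hand, \eqref{eq:Gamma} gives $\Gamma_i\le7.75M_i+415$, and $\alpha\beta\Delta/2=4.25$. Condition (a) therefore allows $c_i=1/(2M_i+98)$ for every $n$. For $n=100$ and $M_i=10$, the two values are $3.3\times10^{-6}$ and about $8.5\times10^{-3}$.

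\section{CONCLUSION}\label{sec:concl}

We showed that arbitrarily small relative thresholds can destabilize the event-triggered algorithm of \cite{yi2018}, even for scalar quadratic costs on bounded-degree graphs. For fixed design parameters, a sufficiently large degree bound, and small $\mu+1/M$, the critical threshold is of order $\mu+1/M$. The order $1/M$ is attained by a local formula. We have not optimized the constants or the degree bound. The divergent networks grow as the threshold shrinks, so it remains open whether every fixed graph admits a positive threshold that is safe for all smooth convex costs.

\appendix

\subsection{Useful Lemmas}

The first lemma collects standard properties of dynamic triggering \cite{girard2015,yi2017,yi2018}.

\begin{lemma}\label{lem:law}
Under Assumption \ref{ass:conv} and for any $c_i\ge0$, solutions of \eqref{eq:alg}--\eqref{eq:chi} exist on $[0,\infty)$, have no Zeno behavior, and satisfy $\chi_i>0$. With $k_d=\phi-(1-\delta)/\kappa>0$,
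\begin{gather}
\|e_i\|^2\le c_i\hat q_i+\chi_i/\kappa,\qquad\dot\chi_i\le-\phi\chi_i+c_i\hat q_i,\label{eq:T1}\\
\|e_i\|^2+\dot\chi_i+k_d\chi_i\le c_i\hat q_i.\label{eq:T2}
\end{gather}
A broadcast of agent $i$ at a time $t>0$ requires $\|e_i\|^2>c_i\hat q_i$.
\end{lemma}

\begin{proof}
While $\chi_i>0$, the law enforces $\|e_i\|^2-c_i\hat q_i\le\chi_i/\kappa$. Hence $\chi_i(t)\ge\chi_i(0)e^{-(\phi+\delta/\kappa)t}$, and the stated inequalities follow from \eqref{eq:law} and \eqref{eq:chi}. Since $\|\hat x_i(t)\|\le\sup_{s\le t}\|x_i(s)\|$, Gronwall's inequality bounds the state on bounded intervals. Each broadcast requires $\|e_i\|^2\ge\chi_i/\kappa$, so on such intervals the inter-event times of each agent are bounded below.
\end{proof}

\emph{Block} $k$ of $\mathcal G_{N,w}$ consists of the $k$-th copy of $H_N$ and the interior vertices of the paths from $o_k$ to hub $k$. Let $L_0$ be the principal submatrix of $L$ on a block. Let $b$ be the indicator of the $w$ vertices of block $k$ adjacent to hub $k$, and $b'$ the indicator of $o_k$.

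\begin{lemma}\label{lem:block}
Let $N\ge4(10+w^2)$. The smallest eigenvalue $\lambda$ of $L_0$ lies in $[1/(20N),2/N]$, and the others lie in $[1/(10+w^2),2w+8]$. There is a unit eigenvector $u$ for $\lambda$ that is constant on the support of $b$ and satisfies, with $a=u^\top b'>0$,
\[
\rho:=a^2/\lambda\in[1/160,1/2],\qquad|u^\top b-a|\le w\lambda.
\]
Moreover, $L_0^{-1}(b+b')={\bf 1}$ and
\begin{equation}\label{eq:green}
b'^\top L_0^{-1}b'=b^\top L_0^{-1}b'=\tfrac12,\quad b^\top L_0^{-1}b=w-\tfrac12.
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ equal $1$ on $H_N$, and $j/w$ on the $j$-th vertex of each path, counted from hub $k$. Then $L_0h=2b'$, $L_0{\bf 1}=b+b'$, and $b^\top h=b'^\top h=1$. This gives \eqref{eq:green}, $h^\top L_0h=2$, and $\lambda\le2/N$.

Let $x$ be a vector on the block, with mean $m$ over $H_N$, and put $E=x^\top L_0x$. Then $\sum_{j\in H_N}(x_j-m)^2\le10E$ and $x_{o_k}^2\le E$, so $m^2\le18E$. By Cauchy--Schwarz along each path, the squares of the remaining entries sum to at most $w^2E$. Therefore
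\[
\|x\|^2\le(10+w^2)E+Nm^2\le20NE.
\]
This bounds $\lambda$ from below. The case $m=0$ bounds the second eigenvalue from below, and $\|L_0\|\le2(w+4)$.

The component of $h$ orthogonal to $u$ has squared norm at most $2(10+w^2)$, so $(u^\top h)^2\ge N/2$. Choose the sign so that $u^\top h>0$. Since $\lambda$ is simple, $u$ is invariant under permutations of the paths. From $2a=\lambda u^\top h$ we get $4\rho=\lambda(u^\top h)^2\in[1/40,2]$. Finally, $u^\top b-a=\lambda u^\top({\bf 1}-h)$ and $\|{\bf 1}-h\|\le w$.
\end{proof}

The last lemma concerns the following system on $(\mathbb C\setminus\{0\})^6$, where the prime is the derivative in a time $\tau$:
\begin{equation}\label{eq:avg}
U_k'=\ii(\Pi_k+\Pi_{k-1}),\quad\Pi_k=\Big(1+\re\frac{U_k}{U_{k+1}}\Big)U_{k+1}.
\end{equation}
Put $U_k^\circ=e^{-\ii k\pi/3}$.

\begin{lemma}\label{lem:wave}
There are absolute constants $\varepsilon\in(0,1/4)$, $T>0$, and $B>1$ with the following property. If $|U_k(0)-U_k^\circ|\le\varepsilon$ for all $k$, then the solution of \eqref{eq:avg} satisfies $1/2\le|U_k|\le B$ on $[0,T]$. Moreover, for some $\zeta'\in\mathbb C$ with $|\zeta'|\ge2$,
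\[
|U_k(T)-\zeta' U_k^\circ|\le\varepsilon|\zeta'|/2\quad\text{for all }k.
\]
\end{lemma}

\begin{proof}
Write $U_{k+1}/U_k=\varrho_ke^{-\ii\psi_k}$. Then
\begin{align*}
\re(U_k'/U_k)&=(\varrho_k+\cos\psi_k)\sin\psi_k,\\
\im(U_k'/U_k)&=(\varrho_k+\cos\psi_k)\cos\psi_k+1+\frac{\cos\psi_{k-1}}{\varrho_{k-1}}.
\end{align*}
Hence $e^{\Lambda\tau}U^\circ$ is a solution, with $\Lambda=(3\sqrt3+9\ii)/4$. The substitution $U_k=U_k^\circ\exp(\Lambda\tau+r_k+\ii\vartheta_k)$ gives a smooth autonomous system for $(r,\vartheta)$ with an equilibrium at zero. Its linearization is
\begin{align*}
r_k'={}&\tfrac{\sqrt3}2(r_{k+1}-r_k),\\
\vartheta_k'={}&\sqrt3(\vartheta_{k+1}-\vartheta_k)+\tfrac{\sqrt3}2(\vartheta_k-\vartheta_{k-1})\\
&+\tfrac12(r_{k+1}-2r_k+r_{k-1}).
\end{align*}
The right-hand side vanishes on constant vectors. On the Fourier mode $e^{\ii kq}$, $q=\pi/3,\dots,5\pi/3$, it is triangular, and both eigenvalues have real part $-\frac{\sqrt3}2(1-\cos q)<0$. So the linear flow converges to the projection onto constant vectors.

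Choose $T$ such that $|e^{\Lambda T}|\ge3$ and the linear flow at time $T$ is within $1/4$ of this projection, in the operator norm induced by $\max_k|r_k+\ii\vartheta_k|$. Let $\zeta'=e^{\Lambda T+m}$, where $m$ is the mean of $r_k(0)+\ii\vartheta_k(0)$. By smooth dependence on the initial state, $(r,\vartheta)=O(\varepsilon)$ on $[0,T]$ and $|U_k(T)/\zeta'-U_k^\circ|\le\varepsilon/4+O(\varepsilon^2)$. It remains to take $\varepsilon$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:div}}\label{app:div}

We use the method of averaging \cite[Ch.~10]{khalil2002}. The estimates are proved directly, because the broadcast times depend on the state.

There are two small parameters. First $g\in(0,1)$ is chosen in terms of the design parameters, and then $\nu\in(0,g)$ is chosen in terms of these and $g$. Set
\begin{gather*}
w=\lceil g^{-4}\rceil,\qquad c_0=\nu^2,\qquad G=g\sqrt c,\\
\omega=\sqrt{\theta\beta\lambda/\gamma},\qquad M=\frac{\theta\beta}{\alpha G\omega}.
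\end{gather*}
Positive constants denoted by $C_0$ depend only on the design parameters. Those denoted by $C$ or $\ell$, and those in $O(\cdot)$, may also depend on $g$. None depends on $\nu$, $c$, $N$, $\mu$, or the thresholds, and all may change from line to line.

Take $K_0$ so large that $N\ge K_0/c$ implies that $H_N$ exists, that Lemma \ref{lem:block} applies, and that $\omega\le\nu^2G$. Then
\begin{equation}\label{eq:scales}
G\le\nu,\quad M^{-1/2}\le C\nu G,\quad a=O(\omega),\quad\mu=O(\omega^2).
\end{equation}
Also $1\le M\le C\sqrt{N/c}$ for small $\nu$, so $M$ has the stated range if $K_0$ is large. The proof has five steps.

(i) We introduce coordinates and reduce the theorem to a claim about a finite time interval.

Let $z_k$ be the position of hub $k$. Its other variables are $v_k$, $e_k$, $\hat q_k$, and $\chi_k$. A superscript $(k)$ denotes restriction to block $k$. We have
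\begin{equation}\label{eq:Lx}
\begin{aligned}
(L\hat x)^{(k)}&=L_0\hat x^{(k)}-b\hat z_k-b'\hat z_{k-1},\\
(L\hat x)_k&=(w+1)\hat z_k-b^\top\hat x^{(k)}-b'^\top\hat x^{(k+1)}.
\end{aligned}
\end{equation}
Let $\xi$ collect the components of all $x^{(k)},y^{(k)},v^{(k)}$ orthogonal to $u$, and define
\begin{align*}
X_k&=au^\top x^{(k)},\quad Y_k=au^\top y^{(k)},\quad W_k=\frac{\theta a}{\gamma\omega}u^\top v^{(k)},\\
Z_k&=X_k+Y_k/\gamma+\ii W_k,\\
D_k&=-\frac\omega\beta\big(v_k+b^\top L_0^{-1}v^{(k)}+b'^\top L_0^{-1}v^{(k+1)}\big).
\end{align*}
The variables $(Z,D,Y,\xi,z,\dot z)$ are linear coordinates for $(x,y,v)$. The constraint $\sum_iv_i=0$ becomes $\sum_kD_k=0$.

With $\varepsilon,T,B$ from Lemma \ref{lem:wave}, call a state \emph{$A$-good} if, for some $\zeta\in\mathbb C$ with $|\zeta|=A>0$ and all $k$,
\begin{gather*}
|Z_k-\zeta U_k^\circ|\le\varepsilon A,\qquad|D_k|\le\varepsilon A,\\
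\|Y\|,\ \|\xi\|,\ \|z\|,\ M^{-1/2}\|\dot z\|\le A,\qquad\textstyle\sum_i\chi_i\le A^2.
\end{gather*}
Put $t^*=\pi T/(2\rho G\omega)$.

\emph{Claim.} If a solution is $A$-good at time $t$, then it is $A'$-good at time $t+t^*$ for some $A'\ge2A$. Moreover, $\|x\|\ge A/5$ at some time in between.

The claim implies the theorem. Indeed, take $A^2\ge\sum_i\chi_i(0)$, $Z=AU^\circ$, and all other coordinates zero. A neighborhood of this state is $A$-good, and the claim can be iterated.

To prove the claim, shift the time to $0$. The system is invariant under dividing $(x,y,v,\hat x)$ by $A$ and $\chi$ by $A^2$, so assume $A=1$. Let $[0,t']$ be the largest initial subinterval of $[0,t^*]$ on which
\begin{equation}\label{eq:boot}
1/4\le|Z_k|\le2B,\qquad|D_k|\le2B\qquad\text{for all }k.
\end{equation}
All estimates below are on $[0,t']$.

(ii) We bound the variables other than $Z$ and $D$.

Let $S=1+\sup_{[0,t']}(\sqrt Q+\|\xi\|+\|Y\|)$, which is finite. Then $\|L\hat x\|\le CS$ and $|X_k|\le CS$. Summing \eqref{eq:T1} over the agents gives
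\begin{equation}\label{eq:ebound}
\textstyle\sum_i\chi_i\le e^{-\phi t}+C\nu^2S^2,\quad\|e\|\le Ce^{-\ell t}+C\nu S.
\end{equation}
With $J_k=au^\top(L\hat x)^{(k)}$, we have
\begin{equation}\label{eq:Y}
\dot Y_k=-\gamma Y_k-\gamma\omega W_k-\alpha\beta J_k-\alpha\mu X_k.
\end{equation}
By \eqref{eq:scales}, it follows that $\|Y\|\le Ce^{-\ell t}+C\omega S$.

Put $r_k=z_k+\theta v_k/(\alpha M)$. By Lemma \ref{lem:block}, both $b^\top L_0^{-1}v^{(k)}$ and $b'^\top L_0^{-1}v^{(k)}$ equal $\beta W_k/\omega+O(1+\|\xi\|)$. Hence
\begin{equation}\label{eq:z}
z_k=r_k+G(D_k+W_k+W_{k+1})+O\Big(\frac{1+\|\xi\|}M\Big).
\end{equation}
In particular, $|r_k(0)|\le C$. The equations of the hub are
\[
\dot r_k=\dot z_k+O(S/M),\qquad\ddot z_k=-\gamma\dot z_k-\alpha Mr_k+O(S).
\]
The form $E=\dot z_k^2+\gamma r_k\dot z_k+(\alpha M+\gamma^2/2)r_k^2$ is comparable to $\dot z_k^2+Mr_k^2$, uniformly in $M\ge1$. It satisfies $\dot E\le-\gamma(\dot z_k^2+\alpha Mr_k^2)+CS\sqrt E$. Thus
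\begin{equation}\label{eq:r}
|r_k|+M^{-1/2}|\dot z_k|\le Ce^{-\ell t}+C\nu GS,
\end{equation}
and \eqref{eq:z} gives $\|z\|\le Ce^{-\ell t}+C\nu S$.

In an orthonormal eigenbasis of $L_0$, the vector $\xi$ splits into third-order systems with characteristic polynomials
\begin{equation}\label{eq:poly}
s^3+\gamma s^2+\alpha(\beta\lambda'+\mu)s+\theta\beta\lambda',
\end{equation}
where $\lambda'$ runs through the eigenvalues other than $\lambda$. These are Hurwitz because $\theta<\alpha\gamma$. The pairs $(\lambda',\mu)$ lie in a compact subset of $(0,\infty)\times[0,1]$ that depends only on $w$, so the exponential stability is uniform. By \eqref{eq:Lx}, the total input has norm $O(\|e\|+\|z\|)$. Therefore $\|\xi\|\le Ce^{-\ell t}+C\nu S$.

The vector $X_ku/a$, extended by zero outside block $k$, has Laplacian quadratic form $X_k^2/\rho$. Hence
\[
\sqrt Q\le C(1+\|Y\|+\|\xi\|+\|z\|+\|e\|).
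\]
Together, these estimates give $S\le C+C\nu S$. So $S\le C$ for small $\nu$.

Let $t_1=\omega^{-1/2}$. For small $\nu$ and $t\ge t_1$, all the exponentials above are at most $\omega^2$. For $t\ge t_1$ we obtain
\begin{equation}\label{eq:fast}
\begin{gathered}
\|Y\|\le C\omega,\qquad\textstyle\sum_i\chi_i\le C\nu^2,\\
\|\xi\|+\|e\|+\|z\|+M^{-1/2}\|\dot z\|\le C\nu,\\
z_k/G=D_k+W_k+W_{k+1}+O(\nu).
\end{gathered}
\end{equation}
Applying \eqref{eq:T1} to a single hub also gives $\chi_k\le Cc$ and $|e_k|\le C\sqrt c$ for $t\ge t_1$. Thus $s_k:=\hat z_k/G$ satisfies $|s_k|\le C$ for $t\ge t_1$.

(iii) We derive the equations for $Z$ and $D$.

By \eqref{eq:Lx} and Lemma \ref{lem:block},
\[
J_k=\lambda\big(X_k-\rho(\hat z_k+\hat z_{k-1})+O(\omega)\big).
\]
We have $\dot W_k=\omega J_k/\lambda$, and \eqref{eq:Y} gives $\re\dot Z_k=-\omega W_k+O(\omega^2)$. Therefore
\[
\dot Z_k=\ii\omega\big(Z_k-\rho(\hat z_k+\hat z_{k-1})\big)+O(\omega^2+\omega\|Y\|).
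\]
From \eqref{eq:green} and \eqref{eq:Lx} we get the exact equation $\dot D=-\frac\omega2L_6\hat z$, where $L_6$ is the Laplacian of the six-cycle.

Put $\varphi=\omega t+\arg\zeta$, $U_k=e^{-\ii\varphi}Z_k$, and $\tau=2\rho G\omega t/\pi$. On $[0,t_1]$, the vector $(U,D)$ changes by $O(\omega t_1)=O(\nu)$. For $t\ge t_1$,
\begin{equation}\label{eq:slow}
\begin{aligned}
U_k'&=-\frac{\ii\pi}2e^{-\ii\varphi}(s_k+s_{k-1})+O(\nu^2),\\
D'&=-\frac\pi{4\rho}L_6s.
\end{aligned}
\end{equation}
A period $2\pi/\omega$ has length $4\rho G$ in the time $\tau$. So $(U,D)$ changes by $O(\nu)$ per period.

(iv) We determine the values broadcast by the hubs.

Let $I=[t_2-2\pi/\omega,\,t_2+2\pi/\omega]$ be contained in $[t_1,t']$. In this step, $U$ and $D$ denote their values at $t_2$. Fix $k$, and put
\begin{gather*}
\psi=\varphi+\arg U_{k+1},\\
\sigma(\psi)=D_k+\im\big(e^{\ii\varphi}(U_k+U_{k+1})\big).
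\end{gather*}
The function $\sigma$ and its derivative are bounded by $6B$. By \eqref{eq:fast}, $z_k/G=\sigma(\psi)+O(\nu)$ on $I$.

One neighbor of hub $k$ is $o_{k+1}$, at position
\begin{equation}\label{eq:gate}
x_{o_{k+1}}=X_{k+1}+O(\nu)=|U_{k+1}|\cos\psi+O(\nu).
\end{equation}
The other $w$ neighbors are at positions $X_k/w+O(\nu)$. Since $w^{-1/2}\le g^2$, for small $\nu$ we get
\begin{equation}\label{eq:q}
\Big|\sqrt{2\hat q_k}-|U_{k+1}|\,|\cos\psi|\Big|\le3Bg^2\quad\text{on }I.
\end{equation}
This also holds while simultaneous broadcasts are being processed, since a broadcast only sets an entry of $e$ to zero.

Let $\psi_0$ be a zero of the cosine such that the phases $[\psi_0-g^2,\psi_0]$ occur within $I$. At these phases $\hat q_k\le C_0g^4$. At phase $\psi_0$, \eqref{eq:T1} then gives, for small $\nu$,
\[
\chi_k\le C_0cg^4+Cce^{-\phi g^2/\omega}\le C_0cg^4
\]
and $|e_k|\le C_0g^2\sqrt c=C_0gG$. Hence, at phase $\psi_0$,
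\begin{equation}\label{eq:sample}
|s_k-\sigma(\psi_0)|\le C_0g.
\end{equation}

The first such zero occurs before $t_2$. From then on in $I$, $s_k$ is either its value at that zero or a later value of $z_k/G$. So $|s_k|\le C_0$ and $|e_k|\le C_0g\sqrt c$. By Lemma \ref{lem:law}, a broadcast then requires $\sqrt{\hat q_k}\le C_0g$. By \eqref{eq:boot} and \eqref{eq:q}, this can happen only within phase distance $C_0g$ of a zero of the cosine. A broadcast that close to $\psi_0$ preserves \eqref{eq:sample}, with a larger $C_0$ that does not depend on the number of broadcasts. Thus \eqref{eq:sample} holds for all phases in $[\psi_0,\psi_0+\pi-C_0g]$ that occur within $I$.

Let $n_k=U_{k+1}/|U_{k+1}|$ and $R_k=\re\big((U_k+U_{k+1})/n_k\big)$. Then $R_kn_k=\Pi_k$ and $\sigma(\pm\pi/2)=D_k\pm R_k$. On the period that starts at $t_2$, we have shown that $|s_k|\le C_0$ and that
\[
|s_k-D_k+R_k\sgn\cos\psi|\le C_0g
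\]
outside a set of phases of measure at most $C_0g$. Write $\langle\cdot\rangle$ for the mean over this period. Since $e^{-\ii\varphi}=n_ke^{-\ii\psi}$ and $\langle e^{-\ii\psi}\sgn\cos\psi\rangle=2/\pi$, we obtain
\begin{equation}\label{eq:means}
|\langle s_k\rangle-D_k|+\Big|\langle e^{-\ii\varphi}s_k\rangle+\frac2\pi\Pi_k\Big|\le C_0g.
\end{equation}

(v) We compare with the averaged system and prove the claim.

Let $(\bar U,\bar D)$ solve \eqref{eq:avg} together with $\bar D'=-\frac\pi{4\rho}L_6\bar D$, starting from $(U(0),D(0))$. Lemma \ref{lem:wave} applies to $\bar U$, and $|\bar D_k|\le\varepsilon$ by the maximum principle. Since $\rho\ge1/160$, the averaged vector field is bounded and Lipschitz on the compact set \eqref{eq:boot}, with absolute constants.

Divide the time after $t_1+2\pi/\omega$ into periods. By \eqref{eq:slow} and \eqref{eq:means}, over each complete period $(U,D)$ makes an Euler step of length $4\rho G$ for the averaged system. The error is at most $C_0g$ times the step length. Over the initial segment and the last incomplete period, both $(U,D)$ and $(\bar U,\bar D)$ change by $O(\nu)$. The total length in the time $\tau$ is at most $T$. For small $\nu$, the discrete Gronwall inequality therefore gives
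\[
\|(U,D)-(\bar U,\bar D)\|\le C_0g\quad\text{on }[0,t'].
\]

The constant $C_0$ does not depend on $g$, so we can fix $g$ with $C_0g\le\varepsilon/2$. Then \eqref{eq:boot} holds strictly at $t'$, which forces $t'=t^*$. At $t^*$, with $\zeta'$ from Lemma \ref{lem:wave},
\[
|U_k-\zeta'U_k^\circ|\le\varepsilon|\zeta'|,\qquad|D_k|\le\varepsilon|\zeta'|.
\]
The other conditions for a $|\zeta'|$-good state follow from \eqref{eq:fast}, and $|\zeta'|\ge2$. Finally, \eqref{eq:gate} at a phase with $|\cos\psi|=1$ gives $\|x\|\ge1/5$. This proves the claim and the theorem. \hfill$\square$

For the first-order dynamics \eqref{eq:first}, omit $y$, $Y$, and $\dot z$ from the coordinates and from the definition of a good state. Equation \eqref{eq:Y} is replaced by $\gamma\dot X_k=-\gamma\omega W_k-\alpha\beta J_k-\alpha\mu X_k$. The hub satisfies $\gamma\dot r_k=-\alpha Mr_k+O(S)$, which gives the bound on $r_k$ in \eqref{eq:r}. The polynomial \eqref{eq:poly} loses its cubic term and is Hurwitz for all positive gains. The rest of the proof is unchanged, and Remark \ref{rem:first} follows.

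\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

The auxiliary symbols of Appendix \ref{app:div} are reused here with new meanings. Fix a minimizer $x^*$. Replace $x_i$ by $x_i-x^*$, $v_i$ by $v_i+\frac\alpha\theta\nabla f_i(x^*)$, and $f_i(z)$ by $f_i(x^*+z)-f_i(x^*)-\nabla f_i(x^*)^\top z$. The system keeps its form, $\sum_iv_i=0$, and now $f_i\ge f_i(0)=0$. Put
\[
\mathcal N=\|(x,y,v)\|^2+\textstyle\sum_i\chi_i.
\]
Constants $K$ may depend on the problem and the thresholds, but not on the solution or the time. Constants $C$ depend only on $d$ and the gains. The proof has four steps.

(i) We derive a dissipation inequality with local coefficients.

We start from the Lyapunov function of \cite{yi2018}:
\begin{align*}
V_1={}&\alpha f(x)+\frac12\|y\|^2+\eta x^\top y+\frac{\eta\gamma}2\|x\|^2\\
&+\frac{\theta\eta}{2\beta}v^\top L^+v+\theta v^\top x+\frac{\alpha\beta}2x^\top Lx.
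\end{align*}
Since $\theta_0<\eta<\gamma$ and $v$ is in the range of $L$, it is comparable to $\|(x,y,v)\|^2$. Differentiation gives
\begin{align*}
\dot V_1={}&-\Delta\|y\|^2-\alpha\beta\Delta x^\top L\hat x-\alpha\eta x^\top\nabla f(x)\\
&-\alpha\beta y^\top Le+\theta\eta v^\top e.
\end{align*}
The variable $\zeta_i=y_i+\alpha v_i$ satisfies an equation without coupling terms:
\[
\dot\zeta_i=-\theta_0\zeta_i-2\Delta y_i-\alpha\nabla f_i(x_i).
\]
As in \cite{kia2015}, we use the cocoercivity inequality $\|\nabla f_i(x_i)\|^2\le M_ix_i^\top\nabla f_i(x_i)$. Let $m_i=16\Delta+2\alpha M_i/\eta$. The inequalities of Young and Cauchy--Schwarz give
\begin{align*}
&\frac{d}{dt}\frac{\theta_0\|\zeta_i\|^2}{m_i}+\frac{\theta_0^2\|\zeta_i\|^2}{m_i}
\le\frac{\|2\Delta y_i+\alpha\nabla f_i(x_i)\|^2}{m_i}\\
&\qquad\le\frac\Delta4\|y_i\|^2+\frac{\alpha\eta}2x_i^\top\nabla f_i(x_i).
\end{align*}
Using $\theta v=\theta_0(\zeta-y)$, we also have
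\begin{align*}
x^\top L\hat x&\ge\frac Q2-\frac12e^\top Le\ge\frac Q2-\sum_id_i\|e_i\|^2,\\
-\alpha\beta y^\top Le&\le\frac\Delta4\|y\|^2+\frac{\alpha^2\beta^2}\Delta\|Le\|^2,\\
\|Le\|^2&\le2\sum_i\Big(d_i^2+\sum_ja_{ij}d_j\Big)\|e_i\|^2,\\
\theta\eta v_i^\top e_i&\le\frac{\theta_0^2\|\zeta_i\|^2}{2m_i}+\frac\Delta4\|y_i\|^2\\
&\quad+\Big(\frac{\eta^2m_i}2+\frac{\eta^2\theta_0^2}\Delta\Big)\|e_i\|^2.
\end{align*}
Hence $V=V_1+\sum_i\theta_0\|\zeta_i\|^2/m_i$ satisfies
\begin{align}
\dot V\le{}&-\frac\Delta4\|y\|^2-\frac{\alpha\eta}2x^\top\nabla f(x)-\sum_i\frac{\theta_0^2\|\zeta_i\|^2}{2m_i}\nonumber\\
&-\frac{\alpha\beta\Delta}2Q+\sum_i\Gamma_i\|e_i\|^2.\label{eq:Vdot}
\end{align}

(ii) We show that the theorem follows from the estimate
\begin{equation}\label{eq:key}
\int_{t_0}^\infty Q\,dt\le K\mathcal N(t_0)\quad\text{for all }t_0\ge0.
\end{equation}

By \eqref{eq:T2} and \eqref{eq:key}, the integrals of $\|e\|^2$ and $\chi_i$ over $[t_0,\infty)$ are at most $K\mathcal N(t_0)$, and so is $\sup_{t\ge t_0}\chi_i$. Put
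\[
\mathcal R=\|(y,v)\|^2+\|\nabla f(x)\|^2+x^\top Lx+\textstyle\sum_i\chi_i.
\]
Integrating \eqref{eq:Vdot} and using $x^\top Lx\le2Q+2e^\top Le$, we get
\begin{equation}\label{eq:datko}
\sup_{t\ge t_0}\mathcal N(t)+\int_{t_0}^\infty\mathcal R\,dt\le K\mathcal N(t_0).
\end{equation}
So there are times $t_j\to\infty$ with $\mathcal R(t_j)\to0$ and $x(t_j)\to{\bf 1}\otimes x^\infty$, where $\nabla f_i(x^\infty)=0$ for all $i$. Thus $x^\infty$ is a minimizer, and recentering at $x^\infty$ leaves $v$ unchanged. The recentered $\mathcal N$ tends to zero along $t_j$. By \eqref{eq:datko} for this center, it tends to zero as $t\to\infty$.

Under Assumption \ref{ass:rsc}, the mean $x_{\rm av}$ of the $x_i$ satisfies
\[
m_f\|x_{\rm av}\|\le\sum_i\big(\|\nabla f_i(x_i)\|+M_i\|x_i-x_{\rm av}\|\big),
\]
so $\mathcal N\le K\mathcal R$. Using \eqref{eq:datko} twice gives
\[
(t-t_0)\mathcal N(t)\le K\int_{t_0}^t\mathcal N\,ds\le K\mathcal N(t_0).
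\]
Hence $\mathcal N$ halves over every interval of some fixed length. With \eqref{eq:datko}, this is exponential convergence.

(iii) We prove \eqref{eq:key} under condition (a).

By \eqref{eq:T2} and \eqref{eq:Vdot},
\[
\frac d{dt}\Big(V+\sum_i\Gamma_i\chi_i\Big)\le-\sum_i\Big(\frac{\alpha\beta\Delta}2-\Gamma_ic_i\Big)\hat q_i.
\]
All coefficients in the last sum are positive, and integration gives \eqref{eq:key}.

(iv) We prove \eqref{eq:key} under condition (b).

Here we filter the equation of motion, in the spirit of the multipliers of Zames and Falb \cite{zames1968}. Shift $t_0$ to $0$. The function $h(x)=f(x)-\frac\mu4\|x\|^2$ is strongly convex, and $h\ge h(0)=0$. Define
\[
\dot{\bar x}=\eta(x-\bar x),\quad\dot{\bar e}=\eta(e-\bar e),\quad\dot s=\eta(\nabla h(x)-s),
\]
with $\bar x(0)=x(0)$ and $\bar e(0)=0$. Put
\[
\sigma=x-\bar x,\qquad r=\nabla h(x)-s,\qquad\tilde e=e-\frac\Delta\eta\bar e.
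\]
Then $y=\dot\sigma+\eta\sigma$. The filter has $L^2$ gain one and $\Delta<\eta$, so $\int_0^t\|\tilde e\|^2\le4\int_0^t\|e\|^2$. Let
\begin{align*}
P={}&\eta y+\Delta\eta\sigma+\theta v+\frac{\alpha\mu}2\bar x+\alpha s+\frac{\alpha\beta\Delta}\eta L(\bar x+\bar e),\\
F={}&\dot y+\Delta\dot\sigma+\frac{\alpha\mu}2\sigma+\alpha r+\alpha\beta L\Big(\frac{\theta_0x+\Delta\sigma}\eta+\tilde e\Big).
\end{align*}
From \eqref{eq:alg}, $\eta+\Delta=\gamma$, and $\theta_0+\Delta=\eta$, one finds $F+P=0$ and $\dot P=\eta F$. Choose $s(0)$ so that $P(0)=0$. Then $F\equiv0$ and $\|s(0)\|^2\le K\mathcal N(0)$.

Let $j(0)=\max_z\{s(0)^\top z-h(z)\}\le\|s(0)\|^2/\mu$, and let
\[
\frac{dj}{dt}=\eta\big(x^\top\nabla h(x)-h(x)-j\big).
\]
The affine function $z\mapsto s(t)^\top z-j(t)$ is a weighted average of tangent planes of $h$, so it lies below $h$. Hence $j\ge0$ and $\Psi:=h(x)-s^\top x+j\ge0$. Differentiation gives
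\begin{equation}\label{eq:zf}
y^\top r=\dot\Psi+\eta\Psi,\qquad x^\top r=\frac1\eta\frac{dj}{dt}+\Psi.
\end{equation}

First multiply $F=0$ by $y=\dot\sigma+\eta\sigma$. With
\begin{align*}
E_1={}&\frac12\|y\|^2+\Big(\frac{\Delta\eta}2+\frac{\alpha\mu}4\Big)\|\sigma\|^2+\alpha\Psi\\
&+\frac{\alpha\beta}{2\eta}\big(\theta_0x^\top Lx+\Delta\sigma^\top L\sigma\big),
\end{align*}
the first identity in \eqref{eq:zf} yields
\begin{align*}
&\dot E_1+\Delta\|\dot\sigma\|^2+\frac{\alpha\mu\eta}2\|\sigma\|^2+\alpha\beta\Delta\sigma^\top L\sigma\\
&\quad\le-\alpha\beta(\dot\sigma+\eta\sigma)^\top L\tilde e\\
&\quad\le\frac\Delta2\|\dot\sigma\|^2+\alpha\beta\Delta\sigma^\top L\sigma+C\|\tilde e\|^2,
\end{align*}
where we used $\|L\|\le2d$. Since $\mu\le1$, integration gives
\begin{equation}\label{eq:ysig}
\|(y,\sigma)(t)\|^2+\mu\!\int_0^t\!\|(y,\sigma)\|^2\le K\mathcal N(0)+C\!\int_0^t\!\|e\|^2.
\end{equation}

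Next multiply $F=0$ by $x=\bar x+\sigma$. The function
\[
E_2=x^\top(y+\Delta\sigma)+\frac{\alpha\mu}{4\eta}\|\bar x\|^2+\frac\alpha\eta j
\]
satisfies $E_2\ge-(C/\mu)\|(y,\sigma)\|^2$ and $E_2(0)\le K\mathcal N(0)$. The second identity in \eqref{eq:zf} yields
\begin{align*}
\dot E_2+\frac{\alpha\beta\theta_0}\eta x^\top Lx\le{}&y^\top(y+\Delta\sigma)-\alpha\beta x^\top L\Big(\frac\Delta\eta\sigma+\tilde e\Big)\\
\le{}&\frac{\alpha\beta\theta_0}{2\eta}x^\top Lx+C\|(y,\sigma,\tilde e)\|^2.
\end{align*}
Integrate, and use \eqref{eq:ysig} and $Q\le2x^\top Lx+4d\|e\|^2$. This gives
\[
\int_0^tQ\le K\mathcal N(0)+\frac{C_1}\mu\int_0^t\|e\|^2,
\]
where $C_1$ depends only on $d$ and the gains. By \eqref{eq:T2} and condition (b), $\int_0^t\|e\|^2\le\mathcal N(0)+a_d\mu\int_0^tQ$. The choice $a_d=1/(2C_1)$ gives \eqref{eq:key} and completes the proof. \hfill$\square$

\end{document}
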